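# The Subdifferential of a Precomposition by Marginalization over a Compact Set

Claude

*Autonomous unpublished manuscript*

Let $A$ be a continuous linear map from a locally convex space into a Banach space, and let $h$ be proper, convex and lower semicontinuous, with $h\circ A$ proper. Fitzpatrick and Simons characterized the subdifferential of $h\circ A$ by nets of exact subgradients of $h$. We give a short proof of their theorem in its full generality. We minimize over a small weakly compact set and apply the Brøndsted–Rockafellar theorem once, in the given norm, to the resulting marginal function. No calculus of conjugates or $\varepsilon$-subdifferentials, renorming, penalization or sum rule is needed. The same construction proves their companion theorem on marginals of proper, convex, lower semicontinuous functions on a Banach space.

## 1. Introduction

This note is concerned with the chain rule of Fitzpatrick and Simons [6, Theorem 3.3], which is the central result of their paper: their results on $\varepsilon$-enlargements, limiting sum rules and constrained minimization all depend on it. Rules of this kind go back to Thibault [14, 15] and Penot [9]. The version in [6] has three features that a new proof must retain. The domain of $A$ is only locally convex. The subgradients $z_\gamma^*$ give convergence of $A^*z_\gamma^*$ in any compatible topology, including the Mackey topology. Finally, the net satisfies $\operatorname{dist}(z_\gamma,A(E))\|z_\gamma^*\|\to0$.

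The earlier proofs of such rules that are known to us follow one of two routes.

The first route proves a calculus rule for $\varepsilon$-subdifferentials, such as that of Hiriart-Urruty and Phelps [7], and then moves from approximate to exact subgradients without losing the estimates. This is the plan of [15] and [6], and also of Boţ, Csetnek and Wanka [3]. In [6], the first stage is the chain of results leading to Theorems 2.7 and 3.1 of that paper. The second stage uses a norm built from the approximate subgradient and the range of $A$.

The second route decouples the problem with a penalty term. One shows that the penalized infima converge, applies Ekeland's principle and a sum rule, and estimates the subgradients of the penalty. See the books [2, 10], and Lassonde [8, proof of Theorem 9] for an instance involving a compact segment.

We marginalize *before* looking for any subgradient. For a small weakly compact convex set $V$, we consider
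$$\varphi(y):=\min_{v\in V}\,\big[h(y+A(x+v))-\langle v,x^*\rangle\big].$$
Every subgradient of $\varphi$ is already an exact subgradient of $h$, and all the required estimates hold once it is taken at a suitable point near $0$. This reduces the theorem to its special case $A=0$, which takes three lines. There is no preliminary chain rule to prove and no penalty to control.

The ingredients are classical. The use of subgradients of a value function as multipliers comes from Rockafellar [12], and taking them at nearby points is the value function method described by Clarke, Ledyaev, Stern and Wolenski [5]. The set $V$ occurs, up to scaling, in [6], where it is used to estimate a seminorm. The routine implications in our two theorems are also proved essentially as in [6]. What we have not seen before is the reduction of the chain rule by minimization over $V$.

Section 2 contains the standard facts that we use and two lemmas. In Section 3, we prove the chain rule, Theorem 3.1. In Section 4, which is not needed for the chain rule, we take $V$ to be a segment and obtain the other Banach space theorem of [6] that was proved there by renorming.

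## 2. Marginal functions over weakly compact sets

All spaces are real and Hausdorff. For a locally convex space $E$, let $\mathcal{PCLSC}(E)$ denote the set of proper, convex, lower semicontinuous functions $E\to\mathbb R\cup\{\infty\}$. If $f\colon E\to\mathbb R\cup\{\infty\}$ is proper and $\varepsilon\ge0$, then $x^*\in\partial_\varepsilon f(x)$ means that
$$f(x)+\langle w-x,x^*\rangle\le f(w)+\varepsilon\qquad(w\in E).$$
This forces $x\in\operatorname{dom}f$. We write $\partial f:=\partial_0f$, and $G(\partial f)$ for its graph.

We use the following three facts, and no result from [6].

**(A)** *If $F$ is a Banach space and $f\in\mathcal{PCLSC}(F)$, then $f$ is the supremum of its continuous affine minorants. In particular, $f$ is weakly lower semicontinuous, and $\partial_\varepsilon f(u)\ne\emptyset$ for all $u\in\operatorname{dom}f$ and $\varepsilon>0$.* This is the Fenchel–Moreau theorem; see [11, Chapter 3].

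**(B)** *If $F$ is a Banach space, $f\in\mathcal{PCLSC}(F)$, $\alpha,\beta>0$ and $u^*\in\partial_{\alpha\beta}f(u)$, then some $(y,y^*)\in G(\partial f)$ satisfies $\|y-u\|\le\alpha$ and $\|y^*-u^*\|\le\beta$.* This is the Brøndsted–Rockafellar theorem [4], [11, Theorem 3.17].

**(C)** *Let $\mathcal C$ be a locally convex topology on $E^*$ with dual $E$, and let $q$ be a $\mathcal C$-continuous seminorm. Then $V_q:=\{v\in E:\langle v,\cdot\rangle\le q\}$ is convex, symmetric and weakly compact, and $q=\max_{v\in V_q}\langle v,\cdot\rangle$. The image of $V_q$ under a continuous linear map into a Banach space is bounded.* These are the Banach–Alaoglu, Hahn–Banach and uniform boundedness theorems; see [13, Chapter 3].

Our first lemma is the case $A=0$ of the chain rule. It is not new; compare Borwein [1] for refinements of (B) of this type.

**Lemma 2.1.** *Let $F$ be a Banach space, $\varphi\in\mathcal{PCLSC}(F)$ and $0\in\operatorname{dom}\varphi$. Then there is a sequence $(y_n,z_n^*)$ in $G(\partial\varphi)$ such that $\|y_n\|(1+\|z_n^*\|)\to0$.*

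**Proof.** By (A), choose $u^*\in\partial_{1/n}\varphi(0)$, and put $\beta:=1+\|u^*\|$. By (B), there exists $(y_n,z_n^*)\in G(\partial\varphi)$ with $\|y_n\|\le1/(n\beta)$ and $\|z_n^*-u^*\|\le\beta$. Then $1+\|z_n^*\|\le2\beta$, so $\|y_n\|(1+\|z_n^*\|)\le2/n$. □

The second lemma passes subgradients from the marginal function back to $h$.

**Lemma 2.2.** *Let $E$ be a locally convex space, $F$ a Banach space, $A\colon E\to F$ continuous and linear, $h\in\mathcal{PCLSC}(F)$, and $(x,x^*)\in E\times E^*$ with $Ax\in\operatorname{dom}h$. Let $V\subset E$ be convex and weakly compact, with $0\in V$. Define*
$$\varphi(y):=\inf_{v\in V}\,\big[h(y+A(x+v))-\langle v,x^*\rangle\big]\qquad(y\in F).\tag{1}$$

*(a) The infimum is attained, $\varphi(0)\le h(Ax)$, and $\varphi\in\mathcal{PCLSC}(F)$.*

*(b) Let $(y,z^*)\in G(\partial\varphi)$, let $v$ attain the infimum in (1), and put $z:=y+A(x+v)$. Then $(z,z^*)\in G(\partial h)$ and*
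$$\sup_{u\in V}\,\langle u,x^*-A^*z^*\rangle\le h(Ax)-\varphi(y)+\langle y,z^*\rangle.\tag{2}$$

**Proof.** (a) Give $V$ the weak topology. Since $A$ is weak-to-weak continuous, (A) shows that the bracket in (1) is a convex, lower semicontinuous function $J$ of $(y,v)\in F\times V$. As $V$ is compact, the infimum is attained. Hence $\varphi>-\infty$, and the epigraph of $\varphi$ is the projection of that of $J$ along $V$. A projection along a compact factor is a closed map, so the epigraph of $\varphi$ is closed and convex. Taking $v=0$ gives $\varphi(0)\le h(Ax)<\infty$.

(b) For all $w\in F$ and $u\in V$, the subgradient inequality and (1) give
$$\varphi(y)+\langle w-A(x+u)-y,z^*\rangle\le\varphi(w-A(x+u))\le h(w)-\langle u,x^*\rangle.$$
Setting $u=v$, we obtain $h(z)+\langle w-z,z^*\rangle\le h(w)$, so $z^*\in\partial h(z)$. Setting $w=Ax$ instead, we obtain (2). □

## 3. Subdifferentials of precompositions

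We can now prove [6, Theorem 3.3].

**Theorem 3.1.** *Suppose that $A$ is a continuous linear map from a locally convex space $E$ into a Banach space $F$, that $h\in\mathcal{PCLSC}(F)$, and that $h\circ A$ is proper. Fix a locally convex topology $\mathcal C$ on $E^*$ with dual $E$. For $(x,x^*)\in E\times E^*$, the following four conditions are equivalent.*

*(i) $x^*\in\partial(h\circ A)(x)$.*

*(ii) Some net $(z_\gamma,z_\gamma^*)$ in $G(\partial h)$ satisfies*
$$\|z_\gamma-Ax\|\to0,\qquad A^*z_\gamma^*\to x^*\ \text{ in }\mathcal C,\tag{3}$$
*together with $\langle z_\gamma-Ax,z_\gamma^*\rangle\to0$ and $\operatorname{dist}(z_\gamma,A(E))\|z_\gamma^*\|\to0$.*

*(iii) Some net in $G(\partial h)$ satisfies (3), $\langle z_\gamma,z_\gamma^*\rangle\to\langle x,x^*\rangle$ and $\operatorname{dist}(z_\gamma,A(E))\|z_\gamma^*\|\to0$.*

*(iv) Some net in $G(\partial h)$ satisfies (3) and $\langle z_\gamma,z_\gamma^*\rangle\to\langle x,x^*\rangle$.*

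**Proof.** ((i)⟹(ii)) Let $q$ be a $\mathcal C$-continuous seminorm and $\varepsilon>0$. By (C), we can choose $t>0$ so small that $V:=tV_q$ satisfies
$$\|Av\|\le\varepsilon/2\quad\text{and}\quad|\langle v,x^*\rangle|\le\varepsilon/2\qquad(v\in V).\tag{4}$$
Define $\varphi$ by (1). Condition (i) gives $\varphi(0)=h(Ax)\in\mathbb R$. By Lemma 2.2(a), we may apply Lemma 2.1 to $\varphi$, obtaining a sequence $(y_n,z_n^*)$. By Lemma 2.2(b), there exist $v_n\in V$ such that $z_n:=y_n+A(x+v_n)$ satisfies $(z_n,z_n^*)\in G(\partial h)$ and
$$t\,q(A^*z_n^*-x^*)\le\varphi(0)-\varphi(y_n)+\langle y_n,z_n^*\rangle.$$
Now $y_n\to0$, $\langle y_n,z_n^*\rangle\to0$, and $\varphi$ is lower semicontinuous at $0$. Therefore $q(A^*z_n^*-x^*)\to0$. Moreover, by the definition of $z_n$ and (4),
$$\begin{aligned}
\operatorname{dist}(z_n,A(E))\|z_n^*\|&\le\|y_n\|\|z_n^*\|,\\
\|z_n-Ax\|&\le\|y_n\|+\varepsilon/2,\\
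|\langle z_n-Ax,z_n^*\rangle|&=|\langle y_n,z_n^*\rangle+\langle v_n,A^*z_n^*-x^*\rangle+\langle v_n,x^*\rangle|\\
&\le\|y_n\|\|z_n^*\|+t\,q(A^*z_n^*-x^*)+\varepsilon/2.
\end{aligned}$$
For large $n$, these three quantities and $q(A^*z_n^*-x^*)$ are all less than $\varepsilon$. Choose one such pair $(z_n,z_n^*)$ for each $\gamma=(q,\varepsilon)$, and direct the indices by increasing $q$ and decreasing $\varepsilon$. The resulting net satisfies (ii).

((ii)⟹(iii)⟹(iv)) For the first implication, use $\langle z_\gamma,z_\gamma^*\rangle=\langle z_\gamma-Ax,z_\gamma^*\rangle+\langle x,A^*z_\gamma^*\rangle$. The second is trivial.

((iv)⟹(i)) For every $w\in E$, the subgradient inequality gives
$$h(z_\gamma)+\langle w,A^*z_\gamma^*\rangle-\langle z_\gamma,z_\gamma^*\rangle\le h(Aw).$$
Since $h$ is lower semicontinuous, taking lower limits yields $h(Ax)+\langle w-x,x^*\rangle\le h(Aw)$. □

**Remark 3.2.** When $F$ is a Banach space, the substantial half of the Hiriart-Urruty–Phelps formula, from which the proof in [6] starts, is now a consequence. For a net as in (ii), put
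$$\delta_\gamma:=h(Ax)-h(z_\gamma)+\langle z_\gamma-Ax,z_\gamma^*\rangle\ge0.$$
Then $z_\gamma^*\in\partial_{\delta_\gamma}h(Ax)$, and $\delta_\gamma\to0$ by lower semicontinuity. Thus every $x^*\in\partial(h\circ A)(x)$ lies in the $\mathcal C$-closure of $A^*\partial_\varepsilon h(Ax)$, for every $\varepsilon>0$.

## 4. Subdifferentials of marginal functions

For $A\colon E\to F$ and a function $f$ on $E$, write $(f/A)(y):=\inf f(A^{-1}y)$, with $\inf\emptyset=\infty$. Let $f^*$ denote the Fenchel conjugate of $f$. The next result is [6, Theorem 6.2]. Its hypotheses make $f/A$ proper, because $f/A\ge\langle\cdot,v^*\rangle-f^*(A^*v^*)$ for all $v^*\in F^*$. Our proof produces sequences, so the nets in the statement can be taken to be sequences.

**Theorem 4.1.** *Suppose that $A$ is a continuous linear map from a Banach space $E$ into a locally convex space $F$, that $f\in\mathcal{PCLSC}(E)$, and that $f^*\circ A^*$ is proper. For $(y,y^*)\in F\times F^*$, the following four conditions are equivalent.*

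*(i) $y^*\in\partial(f/A)(y)$.*

*(ii) Some nets $(z_\gamma,z_\gamma^*)$ in $G(\partial f)$ and $x_\gamma$ in $\operatorname{dom}f\cap A^{-1}y$ satisfy*
$$\|z_\gamma^*-A^*y^*\|\to0,\qquad f(x_\gamma)-f(z_\gamma)\to0,\qquad Az_\gamma\to y,\tag{5}$$
*together with $\langle z_\gamma,z_\gamma^*-A^*y^*\rangle\to0$.*

*(iii) Some nets in these same sets satisfy (5) and $\langle z_\gamma,z_\gamma^*\rangle\to\langle y,y^*\rangle$.*

*(iv) Some net in $G(\partial f)$ satisfies $z_\gamma^*\to A^*y^*$ in the weak\* topology, $\langle z_\gamma,z_\gamma^*\rangle\to\langle y,y^*\rangle$ and $(f/A)(y)\le\liminf_\gamma f(z_\gamma)$.*

**Proof.** ((i)⟹(ii)) Put $g:=f-A^*y^*$ and $m:=(f/A)(y)-\langle y,y^*\rangle\in\mathbb R$. Then $m=\inf g(A^{-1}y)$, and (i) gives $g\ge m$ on $E$. Let $0<\varepsilon\le1$, and choose $x\in A^{-1}y$ with $g(x)\le m+\varepsilon^2$.

We use Lemma 2.2 with the identity map of $E$, the function $g$, the pair $(x,0)$ and the segment $V:=[-\varepsilon x,\varepsilon x]$. Thus
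$$\varphi(w)=\min_{|\lambda|\le\varepsilon}g(w+(1+\lambda)x).$$
Since $\varphi\ge m$ and $\varphi(0)\le m+\varepsilon^2$, we have $0\in\partial_{\varepsilon^2}\varphi(0)$. By (B), there exists $(w,w^*)\in G(\partial\varphi)$ with $\|w\|\le\varepsilon$ and $\|w^*\|\le\varepsilon$. Lemma 2.2(b) gives a point $z=w+(1+\lambda)x$, with $|\lambda|\le\varepsilon$, such that $g(z)=\varphi(w)$, $w^*\in\partial g(z)$ and
$$\varepsilon|\langle x,w^*\rangle|\le g(x)-\varphi(w)+\langle w,w^*\rangle\le2\varepsilon^2.$$
Consequently, $z^*:=w^*+A^*y^*\in\partial f(z)$, and
$$\|z^*-A^*y^*\|\le\varepsilon,\qquad|\langle z,z^*-A^*y^*\rangle|\le\varepsilon^2+2\varepsilon(1+\varepsilon),\qquad Az-y=Aw+\lambda y.$$
Also $m\le g(z)\le\varphi(0)+\langle w,w^*\rangle\le m+2\varepsilon^2$, so
$$|f(x)-f(z)|\le2\varepsilon^2+|\langle Az-y,y^*\rangle|.$$
Taking $\varepsilon=1/n$ gives sequences satisfying (ii).

((ii)⟹(iii)⟹(iv)) For the first implication, use $\langle z_\gamma,z_\gamma^*\rangle=\langle z_\gamma,z_\gamma^*-A^*y^*\rangle+\langle Az_\gamma,y^*\rangle$. For the second, use $(f/A)(y)\le f(x_\gamma)$.

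((iv)⟹(i)) For $w\in E$, take lower limits in $f(z_\gamma)+\langle w-z_\gamma,z_\gamma^*\rangle\le f(w)$ to obtain
$$(f/A)(y)+\langle Aw-y,y^*\rangle\le f(w).$$
Taking the infimum over each fibre of $A$ gives (i). □
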